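# The Last Hypothesis of Passive-Aggressive Learning under Arbitrary Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the last hypothesis of a passive-aggressive learner that makes $K$ passes over $N$ items, each pass in an arbitrary order. One analysis covers classification, regression, uniclass, projections onto convex sets, and gradient steps on smooth convex losses with any stable constant step size. In the realizable case the loss decays like $K^{-2/(1+\sqrt{1+\kappa^2})}$ in every dimension, where $\kappa$ is of the order of $N$ times the aggressiveness of the update. Least-squares instances show that this law is tight up to an absolute constant factor in $\kappa$. Thus exact projections need $(1/\beta)^{\Theta(N)}$ passes to guarantee accuracy $\beta$, and for $N\ge K$ the best constant step size gives the rate $\Theta(\sqrt{\log K}/K)$. We also treat the unrealizable case.

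## 1 Introduction

The passive-aggressive (PA) algorithms of Crammer, Dekel, Shalev-Shwartz and Singer [4] have cumulative loss bounds that hold in any dimension and for any order of the examples. In practice one runs several passes over a training set and keeps the final weight vector. A cumulative bound shows that most passes are good, but it does not show that the last one is. In this paper we ask how much of the worst-case guarantee the final vector retains.

Let $f_1,\dots,f_N$, with $N\ge2$, be non-negative convex functions on a Euclidean or Hilbert space. Assume that their gradients are $\eta$-Lipschitz, where $0<\eta<2$. A *pass* applies the update
$$w\leftarrow w-\nabla f_i(w) \tag{1}$$
once for each $i$. The step size is absorbed into $f_i$, so $\eta$ measures aggressiveness. The order may change arbitrarily between passes. We write $w_k$ for the vector at the start of pass $k$, and put
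$$F=\sum_{i=1}^N f_i,\qquad \theta=\eta N,\qquad \alpha(x)=\frac{2}{1+\sqrt{1+x^2}} .$$
The problem is *realizable* if $F(w^\star)=0$ for some $w^\star$. In that case $D=\|w_1-w^\star\|$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $W$ be the supremum of $F(w_{K+1})$ over all orders and all realizable problems with $D\le1$. Our main result is that for $\eta\le 1$,
$$c\,\max(1,\theta)\,K^{-\alpha(c\theta)}\ \le\ W\ \le\ 11\,\max(1,\theta)\,K^{-\alpha(\theta)} . \tag{2}$$
The upper bound holds for all $N$ and $K$. So does the lower bound once $\theta$ exceeds an absolute constant. For smaller $\theta$ we prove it when $1/\theta\le K\le N$.

The exponent is therefore $1-\Theta(\theta^2)$ for gentle updates and $\Theta(1/\theta)$ for aggressive ones. The last hypothesis always has a polynomial, dimension-free rate. For full projections, however, the exponent is only $\Theta(1/N)$.

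**Related work:** The batch conversion in [4] selects its own examples, whereas we accept any order. In convex feasibility, the orders considered here are a case of almost cyclic control. Weak convergence under such control is classical, and the usual rates need regularity assumptions on the sets [2].

For linear problems visited in one fixed order, the squared loss is at most $\mathrm{poly}(N)/K$ [6, 13]; see also [14]. For independent sampling, last-iterate bounds with large steps were obtained in [1, 5, 11].

The closest results are those of Liu and Zhou [8] and of Cai and Diakonikolas [3]. Their bounds for smooth losses require $\theta=O(1)$. In the realizable case they give an exponent $1-O(\theta^2)$, and the rate $O(\sqrt{\log K}/K)$ after tuning. To our knowledge, the upper bound beyond this range of $\theta$ is new, as are the lower bounds.

We borrow two ideas. Comparing the learner with a weighted average of its own past is due to Zamani and Glineur [15], following Shamir and Zhang [12], and it also underlies [3, 8]. Carrying a vector along a chain of planes that are assigned alternately to two families comes from constructions of divergent products of projections [7, 10].

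## 2 A Unified Update

Each example in [4] has a loss $\ell_i$ that vanishes on a closed convex set $C_i$. For an insensitivity parameter $\epsilon$, these losses are listed in Table 1. In every case $\ell_i(w)^2=B_i\,\mathrm{dist}(w,C_i)^2$.

| Problem | Loss $\ell_i(w)$ | Set $C_i$ | $B_i$ |
|---|---|---|---|
| Classification | $[\epsilon-y_i\,w\cdot x_i]_+$ | half-space | $\Vert x_i\Vert^2$ |
| Regression | $[\lvert y_i-w\cdot x_i\rvert-\epsilon]_+$ | slab | $\Vert x_i\Vert^2$ |
| Uniclass | $[\Vert x_i-w\Vert-\epsilon]_+$ | ball | $1$ |
| A whole task | $\mathrm{dist}(w,C_i)$ | any closed convex set | $1$ |

Table 1: Losses covered by Eq. (3).

The PA update with relaxation parameter $\gamma\ge0$ moves $w$ a fraction $B_i/(B_i+\gamma)$ of the way to its projection on $C_i$. This is Eq. (1) with
$$f_i=\frac{\ell_i^2}{2(B_i+\gamma)},\qquad \eta=\frac{B}{B+\gamma},\qquad B=\max_i B_i . \tag{3}$$
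A gradient step of size $s$ on an $L$-smooth loss $\varphi_i$ is Eq. (1) with $f_i=s\varphi_i$ and $\eta=sL$.

We need a substitute for "a point of $C_i$" that makes sense for every $f_i$. Call a pair $(p,h)$ with $h\ge0$ a *certificate* for $f_i$ if
$$h\ \ge\ f_i(u)+\nabla f_i(u)\cdot(p-u)+\frac{\|\nabla f_i(u)\|^2}{2\eta}\qquad\text{for all }u. \tag{4}$$
Since Eq. (4) is affine in $(p,h)$, convex combinations of certificates are certificates. Completing the square in Eq. (4) gives
$$f_i(w)\le h+\tfrac\eta2\|w-p\|^2\qquad\text{for all }w. \tag{5}$$
Every point $u'$ *induces* the certificate
$$p=u'-\frac{\nabla f_i(u')}{\eta},\qquad h=f_i(u')-\frac{\|\nabla f_i(u')\|^2}{2\eta}.$$
Indeed, smoothness gives $h\ge f_i(p)\ge0$, and Eq. (4) becomes the standard inequality [9, Thm. 2.1.5]
$$f_i(u')\ge f_i(u)+\nabla f_i(u)\cdot(u'-u)+\frac{\|\nabla f_i(u')-\nabla f_i(u)\|^2}{2\eta}.$$

## 3 A Loss Bound for the Realizable Case

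Define
$$\kappa=\frac{\eta}{2-\eta}\cot\frac{\pi}{2N},\qquad \rho=\sqrt{1+\kappa^2},\qquad \lambda=\frac1\eta-\frac12 .$$

**Theorem 1** *Assume that the problem is realizable. For any $K\ge1$, any orders of the passes, and any $I\subseteq\{1,\dots,N\}$,*
$$\sum_{i\in I}f_i(w_{K+1})\ \le\ \max\left(\tfrac12,\ \eta|I|\right)\left(\frac{11}{K}\right)^{\alpha(\kappa)}D^2 .$$

The proof tracks a *state*, which consists of the weight vector $w$, an auxiliary point $z$, and a certificate $(p_i,h_i)$ for each $f_i$. Put $H=\sum_ih_i$ and $V_i=(z-p_i)/\lambda$. For $N$-tuples of vectors we use the inner product $\langle V,V'\rangle=\sum_iV_i\cdot V_i'$. The potential of a state, with parameter $r$, is
$$\Psi_r=\tfrac12\|w-z\|^2+\left(r-\tfrac12\right)H+\frac{\lambda}{2\rho}\left(r+\tfrac12\right)\|V\|^2 .$$

**Lemma 2** *Let $r>3\rho/2$ and $r'\ge r+(1+\rho)\frac{2r+1}{2r-3\rho}$. Suppose that a pass takes $w$ to $w'$. Then for every state with weight vector $w$ there is a state with weight vector $w'$ such that*
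$$(1+1/r)^2\,\Psi_r(\text{new state})\le\Psi_{r'}(\text{old state}).$$

**Proof:** Let $u_i$ be the point at which the pass evaluates $g_i=\nabla f_i(u_i)$, and let $(\hat p_i,\hat h_i)$ be the certificate that it induces. Put
$$G=\sum_ig_i=w-w',\qquad \hat z=\frac{w+w'}2,\qquad \hat H=\sum_i\hat h_i,\qquad \hat V_i=\frac{\hat z-\hat p_i}{\lambda}.$$
Let $S$ be the skew-symmetric matrix with $S_{ij}=1$ whenever $j$ precedes $i$ in the pass. Then $\hat z-u_i=\frac12(Sg)_i-\frac12g_i$, and hence
$$\hat V=g+\frac{Sg}{2\lambda}.$$

If we number the items $0,\dots,N-1$ in order of appearance, then $S$ has the orthogonal eigenvectors $(\zeta^j)_j$ with $\zeta^N=-1$. The eigenvalues are $(\zeta+1)/(\zeta-1)$. Thus $\|S\|=\cot(\pi/2N)=2\lambda\kappa$, and this is at least $N/2$. Skew-symmetry and Cauchy–Schwarz now give
$$\langle g,\hat V\rangle=\|g\|^2,\qquad \|\hat V\|\le\rho\|g\|,\qquad \|G\|^2\le N\|g\|^2\le4\lambda\rho\|g\|^2 . \tag{6}$$

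Eq. (4) at $u_i$ reads $h_i\ge\hat h_i+g_i\cdot(p_i-\hat p_i)$. We sum over $i$ and use $G\cdot(z-\hat z)=\frac12\|w'-z\|^2-\frac12\|w-z\|^2$ to get
$$\tfrac12\|w'-z\|^2-\tfrac12\|w-z\|^2\ \le\ H-\hat H+\lambda\langle g,V\rangle-\lambda\|g\|^2 . \tag{7}$$

Let $b=1/r$ and $\mu=1+b/2$. The new state has $z'=(z+b\hat z)/(1+b)$, and its certificates are mixed in the same proportions. Since $(1+b)(w'-z')=\mu(w'-z)-\frac b2(w-z)$, we have
$$(1+b)^2\|w'-z'\|^2=\|w-z\|^2+\mu\left(\|w'-z\|^2-\|w-z\|^2\right)+\tfrac{\mu b}{2}\|G\|^2 .$$
Together with Eqs. (6) and (7), this yields
$$\begin{aligned}(1+b)^2\Psi_r(\text{new})\le{}&\tfrac12\|w-z\|^2+\mu(H-\hat H)+\left(r-\tfrac12\right)(1+b)(H+b\hat H)\\&+\lambda\mu\left(\langle g,V\rangle-(1-b\rho)\|g\|^2+\frac{\|V+b\hat V\|^2}{2\rho b}\right).\end{aligned}$$
The coefficient of $\hat H$ is $-b^2/2\le0$. The coefficient of $H$ is $r+\frac32\le r'-\frac12$. By Eq. (6), the second line is at most
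$$\frac{\lambda}{2\rho}\left(r+\tfrac12\right)\|V\|^2+\lambda\mu\left(\langle V,\,g+\hat V/\rho\rangle-\left(1-\tfrac32b\rho\right)\|g\|^2\right).$$
Eq. (6) also gives $\|g+\hat V/\rho\|^2\le\frac{2(1+\rho)}{\rho}\|g\|^2$. Applying Cauchy–Schwarz and maximizing over $\|g\|$, we bound the last term by
$$\frac{\lambda}{2\rho}\,(1+\rho)\,\frac{2r+1}{2r-3\rho}\,\|V\|^2\ \le\ \frac{\lambda}{2\rho}(r'-r)\|V\|^2 .$$
This proves the lemma. ∎

**Proof of Theorem 1:** Let
$$\nu_j=j+3+\frac32\sum_{i=1}^j\frac1i,\qquad r_j=(1+\rho)\nu_j .$$
Then
$$\frac{2r_j+1}{2r_j-3\rho}\le1+\frac{3}{2\nu_j-3}\le\nu_{j+1}-\nu_j,$$
so Lemma 2 applies with $(r,r')=(r_j,r_{j+1})$.

Start with $z=w^\star$ and the certificates $(w^\star,0)$. This state has potential $D^2/2$. On pass $k$, apply the lemma with $j=K-k$. The final state satisfies
$$\Psi_{r_0}\le\frac{D^2}2\prod_{j<K}(1+1/r_j)^{-2}.$$
We have $2\ln(1+1/r_j)\ge 2/(r_j+1)\ge\alpha(\kappa)/(\nu_j+1)$. Moreover,
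$$\sum_{j<K}\frac1{\nu_j+1}\ \ge\ \sum_{j<K}\frac1{j+4}-\frac32\sum_{i\ge1}\frac1i\sum_{j\ge i}\frac1{(j+4)^2}\ \ge\ \ln\frac K4-\frac32\sum_{i\ge1}\frac1{i(i+3)}\ \ge\ \ln\frac K{11},$$
because the last series equals $11/18$. The product is therefore at most $(11/K)^{\alpha(\kappa)}$.

Finally, $\Psi_{r_0}\ge\frac12\|w-z\|^2+H+\lambda\|V\|^2$. Eq. (5) and $\eta\lambda\le1$ give
$$f_i(w)\le h_i+\eta\|w-z\|^2+\lambda\|V_i\|^2 .$$
Summing over $I$, we obtain $\sum_{i\in I}f_i(w)\le\max(1,2\eta|I|)\,\Psi_{r_0}$. ∎

For $\eta\le1$ we have $\kappa\le\theta$, which gives the upper bound in Eq. (2). For the basic PA algorithm, where $\gamma=0$ and $\eta=1$, the theorem bounds the loss on every individual item in Table 1:
$$\max_i\ \ell_i(w_{K+1})^2\ \le\ 2BD^2\left(\frac{11}{K}\right)^{\alpha_N},\qquad \alpha_N=\frac{2\sin(\pi/2N)}{1+\sin(\pi/2N)}\ \ge\ \frac2{N+1}. \tag{8}$$

## 4 Lower Bounds

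**Theorem 3** *There are absolute constants $\theta_0,c,C>0$ with the following property. Let $\eta\le1$, and assume that either $\theta\ge\theta_0$ or $1/\theta\le K\le N$. Then there is a realizable least-squares problem in dimension $O(\log 2K)$ with $D=1$, and there are orders for $K$ passes, such that*
$$F(w_{K+1})\ge c\max(1,\theta)\,K^{-\alpha(c\theta)}\qquad\text{and}\qquad F(w_1)\le \frac{C\max(1,\theta)}K .$$

All our instances have $w^\star=0$ and start at a unit vector. A translation recovers the usual initialization $w_1=0$. Each pass is then a linear contraction.

We may replace every pass by a convex combination of passes. The resulting final vector is a convex combination of reachable vectors. Since $F$ is convex, one of these has at least the same loss. We also use symmetry: if a reflection $U$ permutes a family of the functions and $T$ is a sweep through that family, then $UTU$ is another such sweep.

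For large $\theta$ we use the fact that a sweep around a closed loop of instances acts almost as a rotation.

**Lemma 4** *Let $x_0,x_1,\dots,x_m=x_0$ be unit vectors in $\mathbb R^3$ with consecutive angles at most $\beta<\pi$, and let $\eta\le1$. Let $R$ be parallel transport around the geodesic polygon that they form. For a unit vector $u_0\perp x_0$, put $u_s=(I-\eta x_sx_s^\top)u_{s-1}$. Then the component of $u_m$ orthogonal to $x_0$ is within $m\beta^2/\eta$ of $Ru_0$.*

**Proof:** Write $u_s=t_s+y_sx_s$ with $t_s\perp x_s$, and note that $\|u_s\|\le1$. Let $R_s$ be the rotation about $x_{s-1}\times x_s$ that takes $x_{s-1}$ to $x_s$. Computing in the plane of this rotation gives
$$|y_s|\le(1-\eta)(|y_{s-1}|+\beta),\qquad \|t_s-R_st_{s-1}\|\le\beta|y_{s-1}|+\beta^2/2 .$$
By induction $|y_s|\le\beta(1-\eta)/\eta$, so the second quantity is at most $\beta^2/\eta$. Since $R=R_m\cdots R_1$, summing these errors proves the claim. ∎

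**Proof of Theorem 3 for $\theta\ge\theta_0$:** Let $q=\lfloor N/12\rfloor$ and $\delta=48/(q\eta)$. Then $\delta\le C/\theta$, and we take $\theta_0$ large enough that $\delta\le1/25$. Let $n\ge0$ be the largest integer with $256(2^n-1)\le K$. For $0\le j\le n$ put
$$K_j=128\cdot2^{n-j},\qquad \Omega_j=\pi/K_j .$$

*The instance.* Take orthonormal vectors $e_0,\dots,e_{n+1},o_0,\dots,o_n$, and let $w_1=e_0$. *Link* $j$ lies in the span of $e_j,e_{j+1},o_j$ and consists of two spherical triangles. The first has the vertices
$$o_j\qquad\text{and}\qquad (\cos\phi_j)\,o_j+(\sin\phi_j)\,\frac{e_j\pm e_{j+1}}{\sqrt2}.$$
The second is its image under a half-turn about $o_j$. Choose $\phi_j$ so that $\tan^2(\phi_j/2)=\tan(\Omega_j/4)$. By the area formula for right spherical triangles, each triangle has area $\Omega_j/2$. Also, $\phi_j^2\le2\Omega_j$.

Divide every side into $q$ equal arcs. Starting from $o_j$, traverse both triangles with the same orientation. This gives points $x_{j,1},\dots,x_{j,6q}$, the last of which is $o_j$. Consecutive angles are at most $2\phi_j/q$.

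The *even family* consists of the $6q$ functions
$$\frac\eta2\sum_{j\text{ even}}(w\cdot x_{j,s})^2,\qquad 1\le s\le 6q,$$
and the *odd family* is defined likewise. The instances within each function are orthonormal, so its gradient is $\eta$-Lipschitz. The remaining $N-12q$ functions are zero.

*Available maps.* A sweep $T$ through one family, in the order of $s$, acts separately on the three-dimensional spaces of its links. Let $M_j$ be its compression to the plane of $e_j,e_{j+1}$. By Gauss–Bonnet, parallel transport around link $j$ is a rotation by the total area $\Omega_j$. Writing $J$ for the quarter-turn in that direction, Lemma 4 gives
$$\|M_j-(\cos\Omega_j)I-(\sin\Omega_j)J\|\le\delta\Omega_j .$$

Let $U_0$ negate the $e_j$ with even $j$, and let $U_1$ negate those with odd $j$. Both reflections permute each family. The average of $T$ and its conjugate by $U_0U_1$ preserves the span of the $e_j$, and acts as $M_j$ on each of the family's planes. Conjugating this average by $U_0$ negates the off-diagonal entries of every $M_j$.

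Hence for any $t\in[0,1]$, some convex combination of sweeps acts on each of these planes as $M_j$ with its off-diagonal entries multiplied by $t$. This map is within $\delta\Omega_j$ of
$$Q_{j,t}=(\cos\Omega_j)I+t(\sin\Omega_j)J .$$
For $t=0$ the map is exactly diagonal, and we say that the family *idles*.

*The schedule.* First let both families idle for $K-\sum_{j<n}K_j$ passes. This number is less than $2K_0$, so $e_0$ is multiplied by at least $1-2\pi\delta-\pi\Omega_0\ge\frac12$.

Then run stages $j=0,\dots,n-1$. Stage $j$ has $K_j$ passes. In each of them, the family containing link $j$ uses a common parameter $t$ while the other family idles. The plane of $e_j,e_{j+1}$ is invariant. On this plane the idle map is within $2\delta\Omega_j+2\Omega_j^2$ of the identity. All the maps are contractions, so the whole stage is within $3\pi\delta+2\pi\Omega_j$ of $Q_{j,t}^{K_j}$.

The matrix $Q_{j,t}^{K_j}$ is a rotation times a scalar of at least $1-\pi\Omega_j/2$. The rotation angle is $0$ for $t=0$ and $\pi$ for $t=1$. Thus the $e_j$-coordinate of the image of $e_j$ under the stage changes sign as $t$ varies. Choose $t$ so that this coordinate vanishes. The stage then maps $e_j$ to a multiple of $e_{j+1}$ of length at least
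$$1-10\delta-8\Omega_j\ \ge\ e^{-20\delta-16\Omega_j}.$$

Since $\sum_j\Omega_j\le C$ and $2^n\le K$, the final vector is $ae_n$ with $a^2\ge cK^{-C/\theta}$. The angle $\phi_n$ is an absolute constant. At least $q$ points of link $n$, those on a side opposite $o_n$, satisfy $|x_{n,s}\cdot e_n|\ge(\sin\phi_n)/\sqrt2$. The final loss is therefore at least $c\theta K^{-C/\theta}$. As $\alpha(x)\ge\min(\frac12,\frac1x)$, this has the required form when $\theta_0$ is large enough.

Finally, $K<4K_0$ gives $F(e_0)\le3q\eta\phi_0^2\le C\theta/K$. ∎

For small $\theta$ the updates are too weak to rotate the vector efficiently. We instead let the existing error create a little new error in a fresh feature, once at every time scale.

**Proof of Theorem 3 for $\theta<\theta_0$:** Let $\vartheta=\min(\theta/4,\,1/500)$, so that $\vartheta\ge c\theta$. For $0\le j\le n$ put
$$K_j=\lceil60/\vartheta\rceil\,1000^{\,n-j},\qquad h_j^2=\frac1{10\vartheta K_j},$$
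where $n\ge0$ is the least integer for which $K_0\ge K/2$. Then
$$K_0\le CK,\qquad \sum_{j\ge1}K_j\le K,\qquad \sum_jh_j^2\le\frac1{500}.$$
Let $N'=2^d$ be the largest power of two not exceeding $N$. The assumption $K\le N$ ensures that $d\ge n+1$.

*The instance.* For $s=(s_0,\dots,s_{d-1})\in\{\pm1\}^d$, define
$$x_s=(1,h_0s_0,\dots,h_ns_n),\qquad f_s(w)=\frac{\vartheta}{2N'}(w\cdot x_s)^2 .$$
These gradients are $\eta$-Lipschitz. The remaining functions are zero. All vectors between passes will have the form $w=(0,a_0/h_0,\dots,a_n/h_n)$, for which $F(w)=\frac\vartheta2\|a\|^2$. We start with $a=(h_0,0,\dots,0)$, so $F(w_1)\le1/(10K)$.

*One pass.* Expectations and norms of functions of $s$ refer to the uniform distribution. Let $r^0(s)=\sum_la_ls_l$, and let $r(s)$ be the residual on $x_s$ at the moment it is processed. The pass replaces $a_l$ by
$$a_l-\frac{\mathbb E[s_l\,r]}{10K_l}. \tag{9}$$
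Moreover, $r=r^0-\vartheta Lr$, where $L$ is the integral operator with kernel $\mathbf 1[s'\text{ precedes }s]\,(x_s\cdot x_{s'})$. Let $L_0$ have the kernel $\mathbf 1[s'\text{ precedes }s]$. Since $\|L_0\|\le1$ and $\|L-L_0\|\le1/500$, we get
$$\|r\|\le2\|a\|,\qquad \|r-r^0\|\le2\vartheta\|a\|,\qquad \|r-r^0+\vartheta L_0r^0\|\le\frac{\vartheta\|a\|}{100}. \tag{10}$$

*The schedule.* Begin with $K-\sum_{j\ge1}K_j\le2K_0$ passes, each averaged over all orders. By symmetry only $a_0$ remains non-zero. By Eqs. (9) and (10), it ends at a value $A_0\ge\frac35h_0$.

Then run stages $j=1,\dots,n$, where stage $j$ has $K_j$ passes. Before each pass, let $\chi(s)$ be the sign of $\sum_{l<j}a_ls_l$, with ties broken by $s_0$. Present the examples in four blocks,
$$(\chi,s_j)=(+,+),\ (-,+),\ (-,-),\ (+,-).$$
Average over all orders within the blocks, and over the symmetry $s\mapsto-s$. This distribution is also invariant under flipping any $s_l$ with $l>j$. Hence the first coordinate of $w$ stays zero, and so do the $a_l$ with $l>j$.

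Let $A_j=\|a\|$ at the end of stage $j$. Each pass of this stage changes $a$ by at most $\|a\|/(5K_j)$. Throughout the stage, $a$ therefore stays within $(e^{1/5}-1)A_{j-1}\le A_{j-1}/4$ of its value at the start of the stage.

*The new coordinate grows.* Put $M=\mathbb E\,|\sum_{l<j}a_ls_l|$. Khintchine's inequality, in the form $\mathbb E|\sum b_ls_l|\ge\|b\|/\sqrt3$, gives $M\ge\frac{3}{4\sqrt3}A_{j-1}$. The mean of $r^0$ on a block is $\chi M+s_ja_j$.

After averaging within blocks, the kernel of $L_0$ equals $1$ when $s'$ is in an earlier block than $s$. It equals $\frac12$ for distinct points of the same block, and $0$ otherwise. Summing over the sixteen pairs of blocks gives
$$\mathbb E[s_j\,L_0r^0]=\frac M8-\frac{a_j}{2N'} .$$
The orders obtained from $s\mapsto -s$ give the same value.

We have $M/8-\|a\|/100\ge A_{j-1}/25$. By Eqs. (9) and (10), $a_j$ stays non-negative, and each pass replaces it by at least
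$$\left(1-\frac1{5K_j}\right)a_j+\frac{\vartheta A_{j-1}}{250K_j}.$$
At the end of the stage, $a_j\ge\vartheta A_{j-1}/320$.

*Old coordinates persist.* A pass in a stage $j>l$ multiplies $a_l$ by $1-1/(10K_l)$ and adds an error of at most $\vartheta\|a\|/(5K_l)$. The product of all these multipliers is at least $0.99$. For $l\ge1$, the total error is at most
$$\frac\vartheta5\sum_{i\ge1}1000^{-i}\left(\tfrac54\right)^{i+1}A_{l-1}\le\frac{\vartheta A_{l-1}}{3000}.$$
Thus $a_l\ge\vartheta A_{l-1}/400$ at all times after stage $l$. The same estimate gives $a_0\ge A_0/2$. Consequently,
$$A_j^2\ge\frac{A_0^2}4+\left(\frac{\vartheta}{400}\right)^2\sum_{l<j}A_l^2,\qquad\text{and so}\qquad A_n^2\ge\frac{A_0^2}{4}\left(1+\frac{\vartheta^2}{400^2}\right)^n .$$

Now $\vartheta A_0^2\ge c/K$ and $1000^n\ge\vartheta K/122$. Since $\vartheta^{\vartheta^2}$ is bounded below, the final loss is at least $cK^{-1+c\theta^2}$. The inequality $\alpha(x)\ge1-x^2/4$ completes the proof. ∎

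Theorem 3 has two immediate consequences. First, consider exact projections onto $N\ge\theta_0$ sets, and let $\beta$ be smaller than a suitable absolute constant. By Eq. (8) and Theorem 3, the number of passes needed to guarantee distance at most $\beta D$ from every set is $(1/\beta)^{\Theta(N)}$. The hard instances are linear, so repeating one fixed order would need only $\mathrm{poly}(N)/\beta^2$ passes [6].

Second, consider gradient steps of constant size at most $1/L$ on $N\ge K\ge 3$ realizable $L$-smooth losses. The worst-case average loss is $LD^2W/\theta$. There are three ranges of $\theta$:

- For $1/K\le\theta\le1$, we have $W/\theta\ge ce^{c\theta^2\ln K}/(\theta K)$.
- For $\theta\ge1$, we have $W/\theta\ge cK^{-\alpha(c)}$.
- For $\theta<1/K$, identical one-dimensional quadratics give $W/\theta\ge c$.

In all three, $W/\theta\ge c\sqrt{\ln K}/K$. By Eq. (2), the choice $\theta=1/\sqrt{\ln K}$ attains this order. So the factor $\sqrt{\log K}$ in [3, 8] cannot be removed when the step is constant and the orders are arbitrary.

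For large $\theta$, each function in Theorem 3 is a block of several examples. Exponentially many passes are also needed by the original algorithm of [4], with one example per item.

**Theorem 5** *For every sufficiently large power of two $N$, there is a realizable regression problem with $N$ examples, $\epsilon=0$, $1\le\|x_i\|^2\le2$ and $D=1$ that has the following property. After some sequence of at least $2^{cN}$ passes, the PA algorithm with $\gamma=0$ has loss at least $1/(3N^2)$ on some example.*

**Proof:** Index the examples by $(a,s,t)$, where $1\le a\le N/4$ and $s,t\in\{\pm1\}$. Put $\phi_a=(2a-1)\pi/N$. Let $n<N/8$, and let $\chi_0,\dots,\chi_n$ be distinct rows of a Hadamard matrix of order $N/8$. Extend them by $\chi_j(N/4+1-a)=\chi_j(a)$. Define $b_j\in\mathbb R^N$ by
$$b_j(a,s,t)=\begin{cases}\chi_j(a)\,s\cos\phi_a&j\text{ even},\\ \chi_j(a)\,t\sin\phi_a&j\text{ odd}.\end{cases}$$
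Since $\phi_{N/4+1-a}=\pi/2-\phi_a$, the vectors $\mathbf 1,b_0,\dots,b_n$ are orthogonal and $\|b_j\|^2=N/2$. For each $j<n$, the $N$ points $(b_j(i),b_{j+1}(i))$ are the vertices of a regular $N$-gon.

Let the data matrix $X$ have the columns $\mathbf 1$ and $2^{j-n}N^{-2}b_j$, and let all targets be zero. Denote by $e_j$ the coordinate vector of the column containing $b_j$, and by $\sigma_j$ the norm of that column. We start at $e_0$.

*One pass.* In stage $j$, every pass follows the polygon of $(b_j,b_{j+1})$. With the rows in this order, write $XX^\top=\Delta+L+L^\top$, where $\Delta\succeq I$ is diagonal and $L$ is strictly lower triangular. Put $M=\Delta+L-L^\top$.

A pass maps $w$ to $w'=w-X^\top r$, where $(\Delta+L)r=Xw$. It follows that $Mr=X(w+w')$. The pass is therefore the map
$$T=2(I+A)^{-1}-I,\qquad A=X^\top M^{-1}X .$$
The symmetric part of $A$ is positive semidefinite, so $\|(I+A)^{-1}\|\le1$.

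We have $M=I+S+E$, where $S$ is the sign matrix from Lemma 2 and $\|E\|\le2N^{-3}$. Summing a geometric series shows that on the span of $b_j,b_{j+1}$, the matrix $S$ acts as $kJ$ up to adding a multiple of $\mathbf 1$. Here $k=\cot(\pi/N)$ and $J$ is a quarter-turn. We also write $J$ for the corresponding quarter-turn in the plane of $e_j,e_{j+1}$.

*An almost invariant plane.* Let $\xi$ be a unit vector in the plane of $e_j,e_{j+1}$, and put $r_0=(I+kJ)^{-1}X\xi$. Then $\|r_0\|\le2\sigma_j$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathbf 1,b_{j+2},\dots,b_n$.

The symmetric part of $M$ is at least $I$, so the equation $\Pi Mr=X\xi$ has a unique solution $r$ in the range of $\Pi$. Since $\Pi Mr_0=X\xi+\Pi Er_0$, this solution satisfies $\|r-r_0\|=O(\sigma_jN^{-3})$.

Write $Mr=X(\xi+y)$, where $y$ uses only the coordinates of the columns $\mathbf 1,b_{j+2},\dots,b_n$. The vector $Xy$ is the sum of two terms. One is a multiple of $\mathbf 1$ of norm $O(N\sigma_j)$. The other is $Er_0+M(r-r_0)$, of norm $O(\sigma_jN^{-2})$. The columns involved are orthogonal and have norms at least $\sigma_j$, so
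$$\|y\|=O(\sqrt N\sigma_j+N^{-2})=O(1/N).$$

Define the linear map $Z\xi=\xi+y$. Then $AZ\xi=X^\top r$. The vector $r-r_0$ is orthogonal to all columns except those of $b_0,\dots,b_{j+1}$, whose norms are at most $2\sigma_j$. Hence
$$AZ\xi=X^\top r_0+O(\sigma_j^2N^{-3})=-\omega J\xi+O(\sigma_j^2N^{-2}),\qquad \omega=\frac{k\,\sigma_j\sigma_{j+1}}{1+k^2}=\Theta(\sigma_j^2/N).$$
With $A_0=-\omega J$, this gives $\|AZ-ZA_0\|=O(\omega/N)$.

*The stages.* The map $T_0=2(I+A_0)^{-1}-I$ is a rotation by $2\arctan\omega$, and
$$TZ-ZT_0=2(I+A)^{-1}(ZA_0-AZ)(I+A_0)^{-1}$$
has norm $O(\omega/N)$. After $\lceil\pi/(4\arctan\omega)\rceil$ passes, $e_j$ is therefore carried to within $O(1/N)$ of $\pm e_{j+1}$.

Run the stages $j=0,\dots,n-1$. Passes are contractions, so the errors add. For $n=\lfloor cN\rfloor$ with $c$ small enough, the final vector $w$ is within $\frac12$ of $\pm e_n$. Then $\|Xw\|\ge\sigma_n/2$, and some residual is at least $1/(3N^2)$. Stage $0$ alone has at least $4^n$ passes. ∎

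By Eq. (8), $2^{O(N\log N)}$ passes always suffice for this accuracy.

## 5 The Unrealizable Case

Lemma 2 does not use realizability. It therefore also gives a bound relative to an arbitrary vector.

**Theorem 6** *For any vector $u$, any $K\ge1$, and any orders of the passes,*
$$F(w_{K+1})\ \le\ \max\left(\tfrac12,\theta\right)\left(\frac{11}K\right)^{\alpha(\kappa)}\left(\|w_1-u\|^2+\frac{24(1+\rho)}{2-\eta}\,K\,F(u)\right).$$

**Proof:** Repeat the proof of Theorem 1, starting with $z=u$ and the certificates induced by $u$. For this state, $\lambda\|V\|^2=\frac4{2-\eta}(F(u)-H)$. Hence
$$\Psi_{r_K}\le\tfrac12\|w_1-u\|^2+\frac{2r_K+1}{2-\eta}F(u).$$
Since $\nu_K\le\frac{11}2K$, we have $2r_K+1\le12(1+\rho)K$. The rest of the proof is unchanged. ∎

The coefficient of $F(u)$ grows like $K^{1-\alpha(\kappa)}$, and growth of this form is necessary. With $u=w_1$, the instances of Theorem 3 satisfy
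$$F(w_{K+1})\ge cK^{1-\alpha(c\theta)}F(u).$$
So for any fixed $\theta>0$ and a large enough training set, reshuffling can leave the training loss larger than it was at the start by a power of $K$.

## 6 Extensions

For exact projections, a pass need not be a permutation. It is enough that every item is revisited within a bounded time.

**Theorem 7** *Let closed convex sets $C_i$ have a common point $w^\star$. Suppose that a sequence of projections starting at $w_1$ consists of $K$ windows, each of which has at most $m$ steps and uses every set. Then its final vector $w$ satisfies*
$$\max_i\mathrm{dist}(w,C_i)^2\le2D^2K^{-2/(9m)}.$$

**Proof:** For an auxiliary point $z$, put $\delta=\max_i\mathrm{dist}(z,C_i)$ and $\Phi_r=\frac12\|w-z\|^2+\frac r2\delta^2$. A projection step of length $s$ increases $\frac12\|w-z\|^2$ by at most $s\delta-s^2/2$. A window of total length $\Lambda$ therefore increases it by at most $\delta\Lambda-\Lambda^2/(2m)$. The endpoint $w'$ of the window is within $\Lambda$ of every set.

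Put $z'=(rz+w')/(r+1)$. For $r\ge2m$, convexity of the distance gives
$$\begin{aligned}(1+1/r)^2\Phi_r(w',z')&\le\tfrac12\|w-z\|^2+\delta\Lambda-\frac{\Lambda^2}{2m}+\frac r2\left(\delta+\frac\Lambda r\right)^2\\&\le\Phi_r(w,z)+2\delta\Lambda-\frac{\Lambda^2}{4m}\ \le\ \Phi_{r+8m}(w,z).\end{aligned}$$
Start at $z=w^\star$ and use $r=8mj$ for $j=K,\dots,1$. Since $2\ln(1+1/(8mj))\ge 2/(9mj)$, the final potential is at most $\frac12D^2K^{-2/(9m)}$. Each squared distance is at most four times this potential. ∎

Passes over $m$ items are a special case, so Theorem 3 shows that the exponent $\Theta(1/m)$ is optimal. Over $K$ windows, the loss on every task is thus guaranteed to vanish when $m=o(\log K)$. It can remain constant when $m$ is of order $\log K$.

Three questions remain open. We have not determined the constant inside $\alpha$, and the constants in our lower bounds are far from those in Theorem 1. For small $\theta$, our lower bound lets $N$ grow with $K$, and we do not know the exponent for fixed $N$. For single examples at the accuracy of Theorem 5, the number of passes lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.
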